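# The product space is the price of linear convergence: a sharp memory threshold for splitting mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider mixed variational inequalities in $\mathbb R^d$ given by an inverse strongly monotone operator and a sum of $p\ge2$ smooth strongly convex functions. The functions are accessible one at a time, through resolvents or epigraphical projections whose steps are bounded away from zero. For fixed $d$ and $p$, we determine how many iterations, each making a bounded number of evaluations, are needed to reach accuracy $2^{-\ell}$ when $\beta\ell$ bits are kept between iterations. The answer has order $\ell$ if $\beta>(p-1)d$ and order $\ell^2/\log\ell$ if $d<\beta<(p-1)d$. If $\beta<d$, no method exists for large $\ell$. The lower bounds cover nonlinear, nonstationary and randomized methods. Thus the minimal lifting number $p-1$, known for frugal linear splittings, is the exact threshold for linear convergence in this model. If the steps may tend to zero, then the $d+p$ variables of Mosco's epigraphical formulation suffice for linear convergence. Even then, an exact fixed point formulation with piecewise Lipschitzian rules needs $(p-1)d$ real variables.

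**Keywords:** Mixed variational inequality; Resolvent splitting; Epigraphical projection; Minimal lifting; Time–space tradeoff

## 1 Introduction

Throughout, $\mathcal H:=\mathbb R^d$ carries the usual inner product and norm. We use the following terms.

- A mapping $A:\mathcal H\to\mathcal H$ is *$\alpha$-inverse strongly monotone* when $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$.
- The *resolvent* of a convex function $f$ with step $\gamma>0$ is $J_{\gamma f}:=(\mathrm{Id}+\gamma\partial f)^{-1}$.
- The *epigraphical projection* $P_{\operatorname{epi}f}$ is the metric projection of $\mathcal H\times\mathbb R$ onto $\{(x,r):f(x)\le r\}$.

We study the following problem.

**Mixed Variational Inequality Problem:** Find $x\in\mathcal H$ such that
$$\langle Ax,y-x\rangle+f(y)-f(x)\ge0\quad\text{for all }y\in\mathcal H.\tag{1}$$

Saejung [1] found an error in the resolvent formula used in [2] for a constrained version of (1). His repair follows Mosco [3]: $x$ is a solution exactly when $(x,f(x))$ is a fixed point of
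$$(x,r)\mapsto P_{\operatorname{epi}f}(x-\lambda Ax,\,r-\lambda)\qquad(\lambda>0).$$
He then used a product space to handle two coupled problems. Both devices enlarge the space on which one iterates, the first by a scalar and the second by a copy of the space.

The two devices compete when $f=f_1+\dots+f_p$ and only the individual terms are accessible. Mosco's formulation leads to $\mathcal H\times\mathbb R^p$, whereas splitting methods work in a power of $\mathcal H$. This raises the question of how large the enlarged space has to be.

An answer is known for one class of methods. A *frugal resolvent splitting* is a fixed point formulation that evaluates each resolvent once and otherwise uses only linear combinations with fixed coefficients. Malitsky and Tam [4] proved the following.

**Theorem MT** *Let $p\ge2$. A frugal resolvent splitting on $\mathcal H^k$ for finding a zero of a sum of $p$ maximally monotone operators must have $k\ge p-1$. A convergent one exists with $k=p-1$.*

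The case $p=3$ is due to Ryu [5], whose lower bound does not need frugality. Extensions to prescribed steps, linear compositions and forward evaluations appear in [6, 7]. These bounds rest on the linear and stationary form of the iteration. They do not cover adaptive steps, inner loops, varying parameters, random choices or auxiliary scalars. They also do not say what is lost by using less memory.

We address these points for the following class. Fix $d\ge1$, $p\ge2$, $\alpha>0$ and $0<\mu<\Lambda$. Let $\mathcal P$ consist of the problems (1) with $f=f_1+\dots+f_p$, where $A$ is $\alpha$-inverse strongly monotone, each $f_i$ is $C^2$, and
$$\mu\,\mathrm{Id}\preceq\nabla^2f_i\preceq\Lambda\,\mathrm{Id},\qquad \|A0\|\le1,\qquad\|\nabla f_i(0)\|\le1,\qquad|f_i(0)|\le1.$$
Each such problem has a unique solution $x^*$, the zero of the strongly monotone operator $G:=A+\sum_i\nabla f_i$.

Our main result, Theorem 3, concerns arbitrary methods that make boundedly many evaluations per iteration, with steps bounded away from zero. It shows that linear convergence on $\mathcal P$ requires the memory of $p-1$ vectors, to leading order. It also gives the exact order of the complexity when the memory lies strictly between that of one vector and that of $p-1$ vectors. Section 2.4 treats unrestricted steps.

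Lower bounds for sums of functions with resolvent oracles and unlimited memory were obtained in [8]. Tradeoffs between memory and oracle calls are known for subgradient and separation oracles in high dimension [9, 10]. Here the dimension is fixed, and the obstruction comes from the number of summands.

We borrow three ideas: nested perturbations of a function [11], pointer chasing [12], and the union bound over memory states of Borodin and Cook [13]. The dimension count in Theorem 11 is in the spirit of bounds on message spaces in economics [14].

Two elementary lemmas will be used.

**Lemma 1** *Let $g:\mathcal H\to\mathbb R$ be $C^2$ with $0\preceq\nabla^2g\preceq\Lambda\,\mathrm{Id}$.*

(a) *$J_{\gamma g}$ is nonexpansive, and $\mathrm{Id}-J_{\gamma g}$ is $\frac{\gamma\Lambda}{1+\gamma\Lambda}$-Lipschitzian.*

(b) *We have $g(z)>r$ and $P_{\operatorname{epi}g}(z,r)=(x,s)$ if and only if $s=g(x)>r$ and $x+(s-r)\nabla g(x)=z$.*

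Indeed, the Jacobian of $J_{\gamma g}$ has the form $(\mathrm{Id}+\gamma\nabla^2g)^{-1}$, and the normal cone of $\operatorname{epi}g$ at $(x,g(x))$ is generated by $(\nabla g(x),-1)$. We call $s-r$ the *step* of the epigraphical projection. At a fixed point of Saejung's mapping the step is $\lambda$.

Put $\kappa:=(\mu+\Lambda)/2$. Fix a $C^\infty$ function $\chi$ that has compact support in the open unit ball and equals $1$ on the closed ball of radius $1/2$. Define
$$\varphi_{c,\rho,v}(x):=\chi\Big(\frac{x-c}{\rho}\Big)\langle v,x-c\rangle .$$
By scaling, $\|\nabla^2\varphi_{c,\rho,v}\|$ is at most a constant times $\|v\|/\rho$. This gives the second lemma.

**Lemma 2** *The Hessian of $\varphi_{c,\rho,v}$ vanishes outside the shell $\rho/2<\|x-c\|<\rho$. There is $\eta$ with $0<\eta\le\min\{1,\kappa\}/4$ such that $\|\nabla^2\varphi_{c,\rho,v}\|\le(\Lambda-\mu)/4$ whenever $\|v\|\le\eta\rho$.*

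## 2 Main results

### 2.1 Methods with bounded memory

Fix $\gamma_0>0$ and an integer $\nu\ge4$. A *call to $A$* is an evaluation of $A$ at a chosen point. In a *call to $f_i$* we choose $z\in\mathcal H$, $\gamma\ge\gamma_0$ and $r\in\mathbb R\cup\{+\infty\}$, and we receive $x$ and $f_i(x)$ exactly, where
$$x+\max\{\gamma,\,f_i(x)-r\}\,\nabla f_i(x)=z.\tag{2}$$
This equation has a unique solution. It is the optimality condition for minimizing $\psi\circ f_i+\frac12\|\cdot-z\|^2$, where $\psi$ is convex and increasing with $\psi'(t)=\max\{\gamma,t-r\}$.

For $r=+\infty$, the call returns $J_{\gamma f_i}z$. By Lemma 1(b), it returns $P_{\operatorname{epi}f_i}(z,r)$ whenever this projection has step at least $\gamma$. So calls include all resolvents and epigraphical projections with step at least $\gamma_0$.

A *method with $b$ bits and $Q$ iterations* works as follows.

- It has at most $2^b$ states, one of which is initial.
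- Iteration $n$ makes at most $\nu$ calls. Each call is determined by $n$, the current state and the answers already received in this iteration. The same data then determine the next state.
- The state after iteration $Q$ determines an output $\bar x\in\mathcal H$.

The rules are arbitrary functions, common to all problems. They may depend on a random seed that is independent of the problem. The seed, the index $n$ and the working space inside an iteration are free. As in Theorem MT, we count only what passes from one iteration to the next.

The method has *accuracy* $\varepsilon$ if, for every problem in $\mathcal P$, we have $\|\bar x-x^*\|\le\varepsilon$ with probability at least $1/2$. Put $\ell:=\log_2(1/\varepsilon)$. Let $Q_\beta(\varepsilon)$ be the least number of iterations of a method with $\beta\ell$ bits and accuracy $\varepsilon$. Implied constants may depend on $d,p,\alpha,\mu,\Lambda,\gamma_0,\nu$ and $\beta$.

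**Theorem 3** *For the class $\mathcal P$ and calls with step at least $\gamma_0$, the following hold as $\varepsilon\to0$.*

(a) *If $\beta>(p-1)d$, then $Q_\beta(\varepsilon)=\Theta(\ell)$.*

(b) *If $d<\beta<(p-1)d$, then $Q_\beta(\varepsilon)=\Theta(\ell^2/\log\ell)$.*

(c) *If $0\le\beta<d$, then no method with $\beta\ell$ bits has accuracy $\varepsilon$.*

*The upper bounds are attained by deterministic methods that evaluate only $A$ and the resolvents $J_{\gamma_0f_i}$.*

We prove the lower bounds in Section 2.2 and the upper bounds in Section 2.3.

### 2.2 A family of problems built on a tree

We hide $x^*$ at the end of a path in a tree. Each edge of the path depends on all $p$ functions, so a method must keep returning to every function. To reach the relevant part of $f_i$, it must know $\nabla f_i(x^*)$ accurately. It therefore has to store these vectors or repeatedly recompute them.

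Put $\rho_0:=\min\{1/2,\ \gamma_0/2,\ 1/(2\Lambda)\}$, and fix $W\ge4$ such that
$$\eta W/\sqrt d>\max\{2p\kappa,\ 4(\Lambda+2/\gamma_0)\}.\tag{3}$$
Let $m\ge2$ and $L\ge1$ be integers, to be chosen later. Note that $W$ does not depend on them. Set
$$M:=m^d,\qquad\rho_k:=\rho_0(Wm)^{-k},\qquad\delta_k:=\frac{\eta\rho_k}{m\sqrt d}=\frac{\eta W}{\sqrt d}\,\rho_{k+1}.$$

A *node* is a word $\sigma$ of length $|\sigma|\le L$ over the alphabet $\{0,\dots,p(m-1)\}^d$. We call $|\sigma|$ its *depth*, and we write $\sigma\prec\tau$ if $\sigma$ is a proper initial segment of $\tau$. There are at most $(p^dM)^k$ nodes of depth $k$. Define centers by
$$c_\varnothing:=0,\qquad c_{\sigma e}:=c_\sigma-\frac{\delta_{|\sigma|}}{p\kappa}\,e\quad\text{for each letter }e.$$
Let $B_\sigma$ be the open ball with center $c_\sigma$ and radius $\rho_{|\sigma|}$.

If $|\sigma|=k$, then $\|c_{\sigma e}-c_\sigma\|\le\eta\rho_k/\kappa\le\rho_k/4$ and $\rho_{k+1}\le\rho_k/8$. Hence the balls of the children of $\sigma$ lie in the ball with center $c_\sigma$ and radius $\rho_k/2$. By (3), they are pairwise disjoint.

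For each $i\le p$ and each node $\sigma$ with $|\sigma|<L$, choose a *label* $a_i(\sigma)\in\{0,\dots,m-1\}^d$. The labels are independent and uniformly distributed over these $M$ values. Put
$$A:=0,\qquad f_i:=\frac\kappa2\|\cdot\|^2+\sum_{|\sigma|<L}\varphi_{\sigma,a_i(\sigma)},\qquad\text{where }\ \varphi_{\sigma,a}:=\varphi_{c_\sigma,\ \rho_{|\sigma|},\ \delta_{|\sigma|}a}.\tag{4}$$

The shells of different nodes are disjoint. By Lemma 2, the Hessian of $f_i$ lies between $\mu\,\mathrm{Id}$ and $\Lambda\,\mathrm{Id}$. The same holds for every function $g$ obtained by omitting some terms of the sum in (4). Such a function equals $\frac\kappa2\|\cdot\|^2$ near the boundary of $B_\varnothing$, so
$$\|\nabla g\|\le(\kappa+\Lambda)\rho_0\le1\ \text{ on }B_\varnothing,\qquad|g(0)|\le\kappa\rho_0^2/2+\rho_0\le1.\tag{5}$$
Thus (4) defines a problem in $\mathcal P$.

Define the *hidden path* by
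$$\sigma_0^*:=\varnothing,\qquad\sigma^*_{k+1}:=\sigma_k^*e_k,\qquad e_k:=\sum_{i=1}^pa_i(\sigma_k^*).$$
At $x=c_{\sigma_L^*}$ we have $\sum_i\nabla f_i(x)=p\kappa x+\sum_{k<L}\delta_ke_k=0$. Hence $x^*=c_{\sigma^*_L}$.

Next we describe what a call reveals. Fix a call to $f_i$, and let $X(g)$ be the solution of (2) with $g$ in place of $f_i$. Put
$$g_\sigma:=\frac\kappa2\|\cdot\|^2+\sum_{\tau\prec\sigma}\varphi_{\tau,a_i(\tau)}.$$
We associate a downward walk with the call.

- The call *enters* the root if $X(g_\varnothing)\in B_\varnothing$. Otherwise the walk is empty.
- After entering a node $\sigma$ with $|\sigma|<L$, the call *reads* $a_i(\sigma)$. If $X(g_\sigma+\varphi_{\sigma,a_i(\sigma)})$ lies in the ball of a child of $\sigma$, the call enters that child. Otherwise the walk stops.
- The walk also stops on entering a node of depth $L$.

Each move is determined by the call and the labels read so far.

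**Lemma 4** (Properties of a call)

(a) *The answer to a call is determined by the call and the labels it reads.*

(b) *Suppose that a call to $f_i$ has entered $\sigma$, where $|\sigma|<L$. Given the labels read before, each child of $\sigma$ is entered for at most one value of $a_i(\sigma)$.*

*Proof* (a) Equation (2) is local and has a unique solution. Hence $X(g)=X(g')$ whenever the convex functions $g$ and $g'$ agree near $X(g)$.

If the walk is empty, then $f_i=g_\varnothing$ near $X(g_\varnothing)$, and the claim follows. Whenever the call enters $\sigma$, we have $X(g_\sigma)\in B_\sigma$. If $|\sigma|=L$, then $f_i=g_\sigma$ on $B_\sigma$, and the claim follows again.

Suppose that the walk stops at $\sigma$ with $|\sigma|<L$, and put $g:=g_\sigma+\varphi_{\sigma,a_i(\sigma)}$. We have $X(g)\in B_\sigma$, since otherwise locality would give $X(g_\sigma)=X(g)\notin B_\sigma$. As $X(g)$ lies in no ball of a child, $f_i=g$ near $X(g)$. The answer therefore consists of $X(g)$ and $g(X(g))$.

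(b) Let $k:=|\sigma|$, and suppose that two labels $a\ne a'$ lead to the same child. Put
$$g:=g_\sigma+\varphi_{\sigma,a},\quad g':=g_\sigma+\varphi_{\sigma,a'},\quad x:=X(g),\quad x':=X(g'),\quad v:=\delta_k(a-a').$$
Then $\|x-x'\|<2\rho_{k+1}$ and $\|v\|\ge\delta_k$. On the ball of that child, $g-g'=\langle v,\cdot-c_\sigma\rangle$.

Let $\lambda:=\max\{\gamma,g(x)-r\}$ and $\lambda':=\max\{\gamma,g'(x')-r\}$. By (5),
$$|\lambda-\lambda'|\le|g(x)-g'(x')|\le\|x-x'\|+\rho_0\|v\|.$$
Subtracting the two instances of (2) gives
$$\lambda\big(v+\nabla g'(x)-\nabla g'(x')\big)=x'-x+(\lambda'-\lambda)\nabla g'(x').$$
Since $\lambda\ge\gamma_0\ge2\rho_0$, we obtain
$$\|v\|\le(\Lambda+2/\gamma_0)\|x-x'\|+\|v\|/2 .$$
Thus $\delta_k\le\|v\|\le4(\Lambda+2/\gamma_0)\rho_{k+1}$, contrary to (3). $\square$

A *procedure* is a deterministic adaptive sequence of calls, with no restriction on memory, possibly followed by an output. We follow it one reading at a time. By Lemma 4(a), its whole history, including which label is read next, is determined by the labels already read. Consequently, a label read for the first time is uniformly distributed conditionally on the history.

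We say that a procedure *meets at depth $k$* if some node of depth $k$ is entered by a call to $f_i$ for every $i=1,\dots,p$.

**Lemma 5** (Meetings are unlikely) *Let $1\le k\le L$. A procedure with at most $N$ calls meets at depth $k$ with probability at most*
$$(2^pp^d)^k\,M^{N-(p-1)k}.$$

*Proof* We may assume that $N<pk$. Fix a node $\tau$ of depth $k$. A *trial* is the first reading of one of the $pk$ labels $a_i(\sigma)$ with $\sigma\prec\tau$. The trial *succeeds* if the call then enters the child of $\sigma$ on the way to $\tau$. Number the trials in order of occurrence, and regard those that never occur as unsuccessful.

By Lemma 4(b), each trial succeeds with conditional probability at most $1/M$. So any specified $j$ trials all succeed with probability at most $M^{-j}$.

A call contains at most one unsuccessful trial, because after it the walk stops or leaves the path to $\tau$. If $\tau$ is entered for every $i$, then all $pk$ trials occur, and at least $pk-N$ of them succeed. This has probability at most
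$$\binom{pk}{N}M^{N-pk}\le2^{pk}M^{N-pk}.$$
Now sum over the at most $(p^dM)^k$ choices of $\tau$. $\square$

A node $\tau$ is *found* when a call enters it or when an output belonging to $B_\tau$ is produced.

**Lemma 6** (No function can be left behind) *Let $1\le\Delta\le L$ be an integer, and consider a procedure with at most $N$ calls. With probability at least $1-pL(N+1)M^{-\Delta}$, the following holds for every $k\in\{0,\dots,L-\Delta\}$: the node $\sigma^*_{k+\Delta}$ is not found until all of $a_1(\sigma^*_k),\dots,a_p(\sigma_k^*)$ have been read.*

*Proof* Fix $i$ and $k$. First condition on all labels at depths less than $k$. This determines $\sigma_k^*$. Call $a_i(\sigma)$ *free* if $\sigma$ is $\sigma_k^*$ or one of its descendants, and condition also on all remaining labels that are not free. The free labels are still independent and uniform.

No free label can be read before $a_i(\sigma_k^*)$. Hence the conditioning determines the run up to the first reading of this label, or the entire run if there is no such reading. In this part of the run, at most $N+1$ nodes of depth $k+\Delta$ are found.

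For any one of these nodes, equality with $\sigma^*_{k+\Delta}$ is either impossible or prescribes the values of $\Delta$ free labels. Its conditional probability is thus at most $M^{-\Delta}$. Summing over these nodes, over $i$ and over $k$ proves the lemma. $\square$

**Proposition 7** (Lower bounds) *Suppose that a method with $Q$ iterations has accuracy $\varepsilon$.*

(a) *Whatever its memory, $Q=\Omega(\ell)$.*

(b) *If it has $\beta\ell$ bits with $0\le\beta<(p-1)d$, then $Q=\Omega(\ell^2/\log\ell)$.*

*Proof* We may assume that $Q\le\ell^2$. In each part, $m$ will be a constant independent of $\varepsilon$. Let $L$ be the largest integer with $\rho_L>\varepsilon$, so that
$$\ell=L\log_2(Wm)+O(1).\tag{6}$$
An output within $\varepsilon$ of $x^*$ lies in $B_{\sigma_L^*}$, and hence finds every node of the hidden path.

By averaging, we can fix the seed so that the output is within $\varepsilon$ of $x^*$ with probability at least $1/2$ over the labels. The method is then a procedure with at most $\nu Q$ calls.

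Put $\Delta:=\lceil4\log_2\ell\rceil$. The exceptional probability in Lemma 6 is $O(1/\ell)$. Let $E$ be the event that the output is within $\varepsilon$ of $x^*$ and the conclusion of Lemma 6 holds. For small $\varepsilon$, this event has probability at least $1/3$.

(a) Choose $m$ with $M\ge(2^pp^d)^2$. On $E$, the run meets at depth $L-\Delta$. Since $p\ge2$, Lemma 5 gives
$$1/3\le M^{\nu Q-(L-\Delta)/2}.$$
Hence $Q=\Omega(\ell)$.

(b) Choose $\theta\in(0,1)$ with $\beta<(p-1-p\theta)d$. Then choose $m$ so large that
$$\zeta:=(Wm)^\beta\,2^pp^d\,M^{-(p-1-p\theta)}<1.$$
Put $k_0:=\lceil(1-\theta)L\rceil$ and $R:=\lfloor\theta L/\nu\rfloor$.

For each index $n\le Q$ and each state $s$, consider the procedure that starts from $s$ and performs iterations $n,\dots,\min\{n+R-1,Q\}$. There are at most $Q2^{\beta\ell}$ such procedures, and each makes at most $\theta L$ calls. By Lemma 5 and (6), the probability that at least one of them meets at depth $k_0$ is at most
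$$Q\,2^{\beta\ell}(2^pp^d)^LM^{\theta L-(p-1)(1-\theta)L}=O(\ell^2\zeta^L).$$
This tends to zero. For small $\varepsilon$ we can therefore fix labels for which $E$ occurs and none of these procedures meets at depth $k_0$. In particular, no block of at most $R$ consecutive iterations of the actual run meets at depth $k_0$.

Let $n_k$ be the iteration in which $\sigma_k^*$ is first found, the output being counted in iteration $Q$. Suppose that $k_0\le k\le L-\Delta$. Each label $a_i(\sigma_k^*)$ is first read no earlier than iteration $n_k$. By $E$, it is read no later than iteration $n_{k+\Delta}$. The call that reads it enters $\sigma^*_{k_0}$ on its way.

Thus the iterations $n_k,\dots,n_{k+\Delta}$ meet at depth $k_0$, which forces $n_{k+\Delta}-n_k\ge R$. Adding these inequalities for $k=k_0,k_0+\Delta,\dots$, we get
$$Q\ge R\Big\lfloor\frac{L-k_0}{\Delta}\Big\rfloor=\Omega\Big(\frac{\ell^2}{\log\ell}\Big).\qquad\square$$

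### 2.3 Two methods that attain the bounds

Write $J_i:=J_{\gamma_0f_i}$, $\Phi_i:=\mathrm{Id}+\gamma_0\nabla f_i=J_i^{-1}$ and $q:=\gamma_0\Lambda/(1+\gamma_0\Lambda)$. By Lemma 1(a),
$$z\mapsto z+y-J_iz\quad\text{is a $q$-contraction with fixed point }\Phi_iy.\tag{7}$$
With $\Lambda_1:=1/\alpha+p\Lambda$, we also have
$$\mu\|y-x^*\|\le\|Gy\|\le\Lambda_1\|y-x^*\|,\qquad\|x^*\|\le(p+1)/\mu.\tag{8}$$
Let $[y]_h$ be a nearest point of $h\mathbb Z^d$ to $y$, chosen by a fixed rule. Thus $\|y-[y]_h\|\le\sqrt d\,h$.

**Proposition 8** (Upper bounds) *There are deterministic methods of accuracy $\varepsilon$, making at most four evaluations of $A,J_1,\dots,J_p$ per iteration, with*

(a) *$(p-1)d\,\ell+O(1)$ bits and $O(\ell)$ iterations;*

(b) *$d\ell+O(\sqrt\ell\log\ell)$ bits and $O(\ell^2/\log\ell)$ iterations.*

*Proof* Both methods proceed in stages, each of which divides the error bound by an integer $t\ge2$. All loops have prescribed lengths, so the iteration index replaces the counters. Put
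$$C_1:=\sqrt d+\max\Big\{\Lambda,\ \frac1{\gamma_0}\Big(1+\frac{\sqrt d}{1-q}\Big)\Big\},\qquad C_2:=\sqrt d+pC_1,$$
$$C_0:=\mu^{-1}\max\{p+1,\ \Lambda_1\sqrt d+2C_2\}.$$

*One stage.* Stage $j\ge1$ uses the mesh $h:=t^{-j}$. It starts from $x\in h\mathbb Z^d$ with $\|x-x^*\|\le C_0th$. For $j=1$ we take $x=0$.

Let $Y$ be the set of points of $h\mathbb Z^d$ within $(C_0+\sqrt d)th$ of $x$. It has $O(t^d)$ elements and contains $[x^*]_h$. For every $i$ and $y\in Y$ we shall compute a vector
$$u_i(y)\in h\mathbb Z^d\quad\text{with}\quad\|u_i(y)-\nabla f_i(y)\|\le C_1h.\tag{9}$$
Then $\widetilde G(y):=[Ay]_h+\sum_iu_i(y)$ is within $C_2h$ of $Gy$. A minimizer $x^+$ of $\|\widetilde G\|$ over $Y$ satisfies $\|Gx^+\|\le(\Lambda_1\sqrt d+2C_2)h$. By (8), $\|x^+-x^*\|\le C_0h$, so $x^+$ can start the next stage.

The coordinates of $\widetilde G(y)/h$ are integers of absolute value at most $C_3t$, for an integer constant $C_3$. It is therefore enough to accumulate their summands modulo $2C_3t+1$. The table of these running sums takes $O(t^d\log t)$ bits.

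We stop after the first stage with $C_0h\le\varepsilon$, and we store $x^+$ as the final state. There are $O(\ell/\log t)$ stages, and $h\ge\varepsilon/(C_0t)$ throughout.

*Computing (9).* An *anchor* for $f_i$ is a point $z_i\in h\mathbb Z^d$ with $\|z_i-\Phi_ix\|=O(th)$. Given an anchor and $y\in Y$, start from $z=z_i$ and repeat
$$z\leftarrow[z+y-J_iz]_h.$$
By (7), after $O(\log t)$ repetitions we have
$$\|z-\Phi_iy\|\le\Big(1+\frac{\sqrt d}{1-q}\Big)h.\tag{10}$$
Then $u_i(y):=[(z-y)/\gamma_0]_h$ satisfies (9). During this loop, the offset $z-z_i$ takes $O(\log t)$ bits. It remains to supply and store the anchors.

(a) Take $t=2$, and keep anchors for all the functions. Initially $z_i=0$ will do. At the end of a stage, (10) with $y=x^+$ provides anchors for the next stage. Each stage takes $O(1)$ iterations, and the table and all offsets take $O(1)$ bits.

We store only $z_1,\dots,z_{p-1}$ in full. They are uniformly bounded, so they take $(p-1)d\,\ell+O(1)$ bits. Since $J_1$ is nonexpansive and $\sum_i\Phi_ix=px+\gamma_0(Gx-Ax)$, we have
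$$x=J_1z_1+O(h),\qquad z_p=px-\gamma_0Ax-\sum_{i<p}z_i+O(h).$$
Hence two calls and $O(1)$ further stored bits recover the grid points $x$ and $z_p$ exactly. An iteration makes these two calls. It then makes either one working call, or two calls to encode the data for the next stage.

(b) Take $t:=\lceil\ell^{1/(2d)}\rceil$. There are $O(\ell/\log\ell)$ stages, and the table takes $O(\sqrt\ell\log\ell)$ bits. In each stage we treat the functions one after another and compute each anchor afresh, in the space occupied by $x$.

Fix $\omega\in(q,1)$, and define
$$z^0:=0,\qquad z^{n+1}:=[z^n+x-J_iz^n]_{\omega^{n+1}}.$$
By (7), $\|z^n-\Phi_ix\|=O(\omega^n)$. We stop at the first $n$ with $\omega^n\le h$, and then $[z^n]_h$ is an anchor.

Instead of $x$, we store the pair
$$\big(z^n,\ x-[J_iz^n]_h\big).$$
One call recovers $x$ from this pair, and a second call produces the next pair. The first component is a bounded point of $\omega^n\mathbb Z^d$, so it has $O(\omega^{-nd})$ possible values. The second is a point of $h\mathbb Z^d$ of norm $O(\omega^n)$, so it has $O((\omega^n/h)^d)$ possible values. The pair therefore takes
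$$d\log_2(1/h)+O(1)\le d\ell+O(\log\ell)$$
bits.

We keep the last pair while the vectors $u_i(y)$ are added to the table. Then we restore $x$ and pass to the next function. A stage takes $O(\ell+t^d\log t)=O(\ell)$ iterations, which proves (b). $\square$

*Proof of Theorem 3* Parts (a) and (b) follow from Propositions 7 and 8.

For (c), take a $3\varepsilon$-separated set of $\Omega(\varepsilon^{-d})$ points $w$ in a small fixed ball about $0$. The problem with $A=0$ and $f_i=\frac\kappa2\|\cdot-w\|^2$ belongs to $\mathcal P$ and has solution $w$. For each seed there are at most $\varepsilon^{-\beta}$ possible outputs, and each is within $\varepsilon$ of at most one $w$. The success probability averaged over $w$ is thus $O(\varepsilon^{d-\beta})$, which tends to zero. $\square$

The bound on bits also gives a bound for iterations in real variables. Halpern-type and viscosity schemes are nonexpansive in the state at every step, so we record that case.

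**Corollary 9** *Let $p\ge3$ and $D<(p-1)d$. Suppose that, for each problem in $\mathcal P$, nonexpansive mappings $T_n:\mathbb R^D\to\mathbb R^D$ and $S_n:\mathbb R^D\to\mathcal H$ are given. Assume that each is evaluated by a rule, common to all problems, that makes at most $\nu$ calls in the sense of Section 2.1. Put $s_0:=0$ and $s_n:=T_ns_{n-1}$, and assume that $s_n$ is bounded uniformly in $n$ and in the problem. Then there is $C>0$ such that*
$$\sup_{\mathcal P}\|S_ns_n-x^*\|\ge2^{-C\sqrt{n\log n}}\quad\text{for all large }n.$$

*Proof* Fix $\beta$ with $\max\{D,d\}<\beta<(p-1)d$, and put $\delta:=2^{-C\sqrt{n\log n}}$. Suppose that the supremum is less than $\delta$.

Run $n$ iterations, rounding the state to within $\delta/n$ each time. By nonexpansiveness, the accumulated error is at most $\delta$. In one more iteration, apply $S_n$ and store the result to within $\delta$.

This method has accuracy $\varepsilon:=3\delta$. It has $O((n/\delta)^D+\delta^{-d})$ states, which is at most $\varepsilon^{-\beta}$ for large $n$. Theorem 3(b) gives $n+1\ge c\,\ell^2/\log\ell$, with $c>0$ independent of $C$. Since $\ell^2/\log\ell\sim2C^2n$, this fails for large $n$ if $2cC^2>1$. $\square$

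### 2.4 Short steps and the epigraphical variables

We now drop the lower bound on the steps. In this case Mosco's scalars can take the place of the stored vectors.

**Proposition 10** *Suppose that the projections $P_{\operatorname{epi}f_i}$ may be evaluated at arbitrary points. Then there is a deterministic method of accuracy $\varepsilon$ on $\mathcal P$ with $(d+p)\ell+O(1)$ bits and $O(\ell)$ iterations. It uses only these projections and $A$.*

*Proof* Use the stages of Proposition 8 with $t=2$. Store $x$ and numbers $r_i\in h\mathbb Z$ with $|r_i-f_i(x)|=O(h)$, starting from $r_i=0$.

For $y\in Y$ we have $f_i(y)=r_i+O(h)$. The point $(y,r)$ is fixed by $P_{\operatorname{epi}f_i}$ exactly when $r\ge f_i(y)$. Hence $O(1)$ projections locate the number $r\in h\mathbb Z$ with $0<f_i(y)-r\le h$.

Let $(y',s):=P_{\operatorname{epi}f_i}(y,r)$. Then $\|y'-y\|\le h$, and Lemma 1(b) gives $\nabla f_i(y')=(y-y')/(s-r)$. Rounding this vector yields (9). For $y=x^+$, the number $r$ serves as $r_i$ in the next stage. $\square$

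We have $d+p<(p-1)d$ as soon as $(p-2)(d-1)>2$. Thus the restriction on the steps in Theorem 3 cannot be omitted.

The method just described uses steps that shrink with the error. We finally show that the saving cannot be realized by an exact fixed point formula, such as those in [1, 4], whatever steps it uses.

A *fixed point formulation with $D$ variables* consists of a set $Z\subset\mathbb R^D$ and a deterministic rule, common to all problems in $\mathcal P$. Given $s\in Z$, the rule makes finitely many adaptive evaluations of the forms
$$Az,\qquad f_i(z),\qquad J_{\gamma f_i}z\ \ (\gamma>0),\qquad P_{\operatorname{epi}f_i}(z,r),$$
and it returns $Ts\in Z$ and $Ss\in\mathcal H$. The number of evaluations need not be bounded. For every problem we require
$$\operatorname{Fix}(T)\neq\varnothing\qquad\text{and}\qquad Ss=x^*\ \text{ for all }s\in\operatorname{Fix}(T).$$

A mapping is *piecewise Lipschitzian* if its domain is a countable union of sets on each of which it is Lipschitzian. This class is closed under composition. It contains the locally Lipschitzian mappings, and all mappings computed by arithmetic operations, roots and comparisons.

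We call the formulation piecewise Lipschitzian if the numerical arguments of each evaluation are piecewise Lipschitzian functions of $s$ and the preceding answers. Some condition of this kind is necessary, since otherwise a bijection could pack all the variables into one.

**Theorem 11** *The least number of variables of a piecewise Lipschitzian fixed point formulation for $\mathcal P$ is $(p-1)d$.*

*Proof* The upper bound is a variant of the construction in [4]. For $s=(z_1,\dots,z_{p-1})$, put $x_i:=J_iz_i$ for $i<p$, and
$$x_p:=J_p\Big(px_1-\gamma_0Ax_1-\sum_{i<p}z_i\Big),\qquad Ts:=(z_i+x_{i+1}-x_i)_{i<p},\qquad Ss:=x_1.$$
At a fixed point, all the $x_i$ equal one point $x$, and adding the resolvent equations gives $Gx=0$. Conversely, $(\Phi_ix^*)_{i<p}$ is a fixed point.

For the lower bound, consider the nonempty open set of all $w=(w_1,\dots,w_{p-1})\in\mathcal H^{p-1}$ such that $\|w_i\|<\eta/2$ for $i=1,\dots,p$, where $w_p:=-\sum_{i<p}w_i$. Using successive rational approximations, write
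$$w_i=\sum_{k\ge0}v_{i,k},\qquad v_{i,k}\in\mathbb Q^d,\qquad\|v_{i,k}\|\le\eta2^{-k^2}.$$
Put
$$A:=0,\qquad f_i:=\frac\kappa2\|\cdot\|^2+\sum_{k\ge0}\varphi_{0,\,2^{-k},\,v_{i,k}}.$$
The series converges with all its derivatives, and its terms have disjoint shells. By Lemma 2, $\|\nabla^2f_i-\kappa\,\mathrm{Id}\|\le(\Lambda-\mu)/4$. Also $f_i(0)=0$ and $\nabla f_i(0)=w_i$. So the problem belongs to $\mathcal P$, and $x^*=0$.

Let $\mathcal G$ be the countable family of functions given by the same formula with finitely many rational vectors obeying the same bounds. It does not depend on $w$. Near each nonzero point, $f_i$ agrees with a member of $\mathcal G$.

Take $s\in\operatorname{Fix}(T)$, and consider the evaluations made from $s$. Call an evaluation *decisive for $f_i$* if it has one of the forms
$$J_{\gamma f_i}z=0,\qquad\text{or}\qquad P_{\operatorname{epi}f_i}(z,r)=(0,0)\ \text{ with }r<0.$$
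In these cases $w_i=z/\gamma$ and $w_i=-z/r$, respectively.

We claim that every $f_i$ has a decisive evaluation. Suppose that some $f_i$ has none. Choose $\rho\in(0,1)$ smaller than the norms of all nonzero points of $\mathcal H$ occurring in the arguments and answers. Add $\varphi_{0,\rho,v}$ to $f_i$, where $\|v\|=\eta\rho$. The new problem still belongs to $\mathcal P$, and its solution is not $0$.

The value $f_i(0)$ is unchanged, and so is $f_i$ near each of those nonzero points. By the resolvent equation and Lemma 1(b), every answer is unchanged. Hence $Ts=s$ and $Ss=0$ for the new problem as well. This contradiction proves the claim.

Each answer is obtained from the arguments of its evaluation by one of countably many locally Lipschitzian mappings. These are the zero mapping, the identity, and the mappings
$$g,\qquad(z,\gamma)\mapsto J_{\gamma g}z,\qquad P_{\operatorname{epi}g}\qquad(g\in\mathcal G).$$
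By induction along the evaluations, all their arguments are values at $s$ of mappings from a countable family of piecewise Lipschitzian mappings. This family does not depend on $w$.

By the claim, $w$ itself is then the value at $s$ of a mapping from such a family. So a nonempty open subset of $\mathbb R^{(p-1)d}$ is covered by countably many Lipschitzian images of subsets of $\mathbb R^D$. If $D<(p-1)d$, each image has Lebesgue measure zero, which is impossible. $\square$

*Remark 12* We close by comparing our results with Theorem MT.

(1) Theorem 3 needs no linearity, frugality, continuity or stationarity, and no fixed point. With steps bounded below, it identifies $p-1$ vectors as the threshold for linear convergence. Between one vector and $p-1$ vectors, additional memory does not change the order of the complexity.

(2) Theorem 11 allows arbitrary positive steps, epigraphical projections and any finite number of evaluations. It counts real variables, so auxiliary scalars cannot lower the total below $(p-1)d$.

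(3) All the lower bounds use $A=0$ and $C^\infty$ strongly convex functions. They therefore apply to every class of mixed variational inequalities or monotone inclusions that contains $\mathcal P$, under the same access to the data.

(4) The dimension and the number of functions are fixed, and we have not optimized the dependence of the constants on them. At $\beta=d$ and $\beta=(p-1)d$, our upper bounds need the lower-order additional memory stated in Proposition 8.
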